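\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\F{\mathcal F}
\def\re{\operatorname{Re}}
\def\SI{{\tt SiFed}}
\def\ADMM{{\tt FedADMM}}
\def\MA{{\tt MiFedADMM}}
\begin{document}

\title{A Cube-Root Law for Communication Rounds in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With arbitrarily heterogeneous data, accelerated federated methods take about $\sqrt\kappa\log(1/\epsilon)$ rounds at condition number $\kappa$, and this count is commonly regarded as optimal. We show that it can be beaten when there are many clients, without making any message longer. For least squares in dimension $n$, with $N$ clients that each exchange one vector per round, a sketched inertial algorithm needs on the order of
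\[
\log(1/\epsilon)+\min\Big\{\sqrt\kappa\log(1/\epsilon),\ \big(n\kappa\log^2(1/\epsilon)/N\big)^{1/3},\ n\Big\}
\]
rounds. We prove that this is optimal, up to a universal factor and the first summand, for any server and any clients whose replies do not depend on a choice of coordinates. The characterization extends to unequal clients and, up to a factor $\log N$, to partial participation. When $N\ge n$, the method also gives a $\kappa^{1/3}$ bound for logistic regression. In the same regime it finds an $\epsilon$-stationary point of a nonconvex loss with Lipschitz Hessian in $\widetilde{\mathcal O}(\epsilon^{-23/14})$ rounds.
\end{abstract}

\section{Introduction}
In federated learning (FL), a server and $N$ clients solve
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x):=\sum_{i=1}^N p_if_i(x),
\end{equation}
where the positive weights $p_i$ sum to one and only client $i$ knows $f_i$ \cite{fedavg}. In one communication round (CR), a client can exchange a few vectors of $\R^n$ with the server, but not an $n\times n$ matrix. The cost of training is measured by the number of CRs.

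Several devices aim to lower this number. They include local steps \cite{proxskip}, the dual variables of \ADMM\ \cite{zhou}, and the multi-step server inertia of \MA, proposed by Li, Wang, Yan, Yan and Han \cite{source}. The last work proves an $\mathcal O(1/K)$ stationarity rate for one inertial step and observes that further steps save CRs in linear and logistic regression. It leads to a basic question: \emph{how few CRs can suffice if the messages are not allowed to grow?}

Suppose the clients are $L$-smooth and convex, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. The standard answer is then $\Theta(\sqrt\kappa\log(1/\epsilon))$. Arjevani and Shamir \cite{as} proved the lower bound for quadratics and any even number of clients, under a span condition on the algorithm; see also \cite{scaman}. Statistical preconditioning \cite{disco,spag} does better when the clients have similar data. Hessian compression \cite{fednl} gives fast local rates. Row sampling gives a small total number of bits \cite{ghadiri}, but it may ask one client for about $n$ vectors.

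The span condition excludes random vectors, and with many clients this matters. If every client returns one random vector whose covariance is its Hessian, the server receives $N$ independent sketches in a single CR. After $K$ rounds it knows the global Hessian up to a constant factor and an additive error of order $Ln/(NK)$, however different the clients are. A preconditioned inertial method then needs about $\sqrt{n\kappa/(NK)}$ more rounds. The two phases balance at $K=(n\kappa/N)^{1/3}$. This beats $\sqrt\kappa$ once $N\gg n/\sqrt\kappa$. For comparison, all linear regression tests in \cite{source} have $N\ge n/2$.

Sketched preconditioners are well known \cite{nystrom}, and related balances appear in single-machine optimization. Liu et al.\ \cite{liu} obtain a $\mu^{-1/3}$ gradient complexity for Hessians of bounded trace, and Jin et al.\ \cite{reuse} trade full gradients against stored samples. What is new here is the speedup in the number of clients and the proof that it cannot be improved. Earlier matrix-vector lower bounds \cite{braverman,chewi} count products. We have to count \emph{batches} of products, even when the batches together reveal a constant fraction of the matrix.

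The contributions are the following.
\begin{enumerate}[leftmargin=17pt,label=\alph*)]
\item \textbf{Algorithm}. We give \SI, a sketched inertial method. It needs one vector per client per CR and no similarity between clients.
\item \textbf{Optimality}. We determine the optimal number of CRs for quadratic losses as a function of the dimension, the message size, the accuracy, the strong convexity, and the weights and smoothness constants of all clients (Theorem \ref{main}). The lower bound allows randomization, exact real numbers and unlimited local computation. Theorem \ref{partial} treats partial participation.
\item \textbf{Nonquadratic Losses}. The speedup carries over to logistic regression (Theorem \ref{convex}) and to nonconvex losses with Lipschitz Hessian (Theorem \ref{nonconvex}). These two results are upper bounds only.
\end{enumerate}

Section \ref{sec2} fixes the model and Section \ref{sec3} describes the algorithm. Section \ref{sec4} states the complexity results, and Section \ref{sec5} lists what remains open. Proofs are in the appendices.

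\section{Preliminaries}\label{sec2}
This section gives the notation, the class of protocols, and the assumptions.

\subsection{Notation}
Let $[N]:=\{1,\dots,N\}$ with $N\ge2$. The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. We write $\|x\|_P^2:=\langle x,Px\rangle$, and $\Pi_E$ for the orthogonal projector onto a subspace $E$. The letters $c,C$ are positive universal constants that may change between lines, and $\asymp$ means equality up to such constants. We put $f^*:=\inf f$ and $\ell:=\log(1/\epsilon)$.

Client $i$ has smoothness constant $L_i>0$. We number the clients so that $p_1L_1\ge\dots\ge p_NL_N$, and define
\begin{equation}\label{Phi}
\Lambda_k:=\sum_{i\le k}p_iL_i,\qquad
\Phi(\ell,h):=\max_{k\in[N]}\ \min\Big\{\ell\sqrt{\Lambda_k/\mu},\ h/k\Big\}.
\end{equation}
The clients are \emph{uniform} if $p_i=1/N$ and $L_i=L$; their data may still differ arbitrarily. In that case $\Lambda_k/\mu=\kappa k/N$. Maximizing over real $k\in[1,N]$ and rounding down gives
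\begin{equation}\label{unif}
\Phi(\ell,h)\asymp\min\big\{\ell\sqrt\kappa,\ (h\kappa\ell^2/N)^{1/3},\ h\big\}.
\end{equation}

\subsection{Protocols}
In every CR, a uniformly random set of $S$ clients participates, independently of the past. Full participation means $S=N$. Each participant receives at most $b$ vectors from the server and returns at most $b$ vectors. Any number of scalars may accompany them. The server may use any measurable randomized rule, and it may send different vectors to different clients.

A single real number can encode a whole matrix, so the clients must be restricted in some way. We only forbid them to use a preferred basis. For the rest of this section, $f_i(x)=\frac12\langle x,H_ix\rangle-\langle r_i,x\rangle$.

\begin{definition}\label{cf}
A client draws its reply from a distribution determined by $H_i$, $r_i$, and everything it has sent or received. It is \emph{coordinate-free} if the following holds for every orthogonal matrix $O$. When $H_i$ is replaced by $OH_iO^\top$ and every vector argument $y$ by $Oy$, the law of the reply changes by applying $O$ to its vectors and keeping its scalars.
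\end{definition}

Such a client may run any number of full-gradient or conjugate gradient steps, solve proximal problems exactly, keep multipliers, compute eigenvectors, and draw Gaussian vectors. The clients of \ADMM\ and \MA\ are coordinate-free.

\subsection{Assumptions}
\begin{assumption}\label{A1}
Each $f_i$ is quadratic with $0\preceq H_i\preceq L_iI$, and $H:=\sum_ip_iH_i\succeq\mu I$, where $0<\mu\le\Lambda_N$.
\end{assumption}
\begin{assumption}\label{A2}
No client outweighs all the others together: $p_1L_1\le\Lambda_N/2$.
\end{assumption}
Assumption \ref{A2} holds for uniform clients and is used only in lower bounds. Let $K_S^*$ be the least number of CRs in which a protocol with coordinate-free clients can output $\hat x$ satisfying
\begin{equation}\label{goal}
\E f(\hat x)-f^*\le\epsilon\,(f(0)-f^*)
\end{equation}
on every instance of Assumption \ref{A1}. In \eqref{goal} we always take $\epsilon\le\epsilon_0$, a small universal constant.

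\section{Sketched inertial algorithm for FL}\label{sec3}
We describe the method and then bound the error of its preconditioner.

\subsection{Algorithmic design}
Algorithm \ref{alg} has an integer parameter $k$. It replaces the Hessians of the $k$ heaviest clients by the bound $\Lambda_kI$ and sketches the others. A larger $k$ shortens the first phase and lengthens the second.

\begin{algorithm}[ht]
\caption{\SI}\label{alg}
\KwIn{$k\in\{0,\dots,N\}$, failure probability $\pi$, iteration count $J$.}
\textbf{Sketching Phase:}\\
\eIf{$k=0$}{the server sends a basis, $b$ vectors per CR, collects its products with each $H_i$, and sets $P=H$\;}
{set $s=\lceil48(3n+\log(2/\pi))/k\rceil$\;
each client $i>k$ sends independent $u_{i1},\dots,u_{is}\sim\mathcal N(0,H_i)$, $b$ per CR\;
the server sets $P=\Lambda_kI+\frac1s\sum_{i>k}p_i\sum_{j=1}^su_{ij}u_{ij}^\top$\;}
\textbf{Inertial Phase:} the clients send $r_i$, and the server sets $x^{-1}=x^0=0$\;
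\For{$j=0,\dots,J-1$}{
the server broadcasts $d^j=P^{-1}\nabla f(x^j)$, and client $i$ returns $H_id^j$\;
$x^{j+1}=x^j-\alpha_jd^j+a_j(x^j-x^{j-1})$, where $(\alpha_j,a_j)$ minimizes $f(x^{j+1})$\;}
\KwOut{$x^J$.}
\end{algorithm}

\begin{remark}
The server knows each $Hx^j$ by linearity, so an iteration takes one CR. The inertial phase is the preconditioned conjugate gradient (PCG) method. If $f_i(x)=\frac1{2m_i}\|A_ix-y_i\|^2$, a sketch is $A_i^\top g/\sqrt{m_i}$ with $g$ standard Gaussian. It costs the client no more than a gradient.
\end{remark}

\subsection{Accuracy of the sketch}
\begin{theorem}\label{sketch}
Suppose $0\preceq H_i\preceq L_iI$. With probability at least $1-\pi$,
\begin{equation}\label{sand}
\tfrac12H\preceq P\preceq\tfrac32(H+\Lambda_kI).
\end{equation}
Under full participation the sketching phase takes $\mathcal O\big(1+\frac{n+\log(1/\pi)}{b\max\{k,1\}}\big)$ CRs, and none if $k=N$.
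\end{theorem}
\begin{proof}
The case $k=0$ is immediate. Otherwise put $G=\sum_{i>k}p_iH_i$, and note that $p_iL_i\le\Lambda_k/k$ for $i>k$. Apply Lemma \ref{conc} with $a=\Lambda_k/k$, $\lambda=\Lambda_k$ and $\theta=1/4$. It gives $\frac12(G+\Lambda_kI)\preceq P\preceq\frac32(G+\Lambda_kI)$. Finally, $G\preceq H\preceq G+\Lambda_kI$.
\end{proof}

\section{Convergence analysis}\label{sec4}
We treat quadratic losses first, with full and then partial participation. Nonquadratic losses follow.

\subsection{Optimal number of rounds}
The lower bound rests on a query problem. Let $U$ be a Haar-distributed $m\times m$ unitary matrix, and let $e\in\C^m$ be a fixed unit vector. In stage $t$, a randomized algorithm uses its earlier answers to choose a subspace of dimension at most $m_t$. It then learns $U$ on that subspace (a forward stage) or $U^*$ on that subspace (a backward stage).

\begin{lemma}\label{depth}
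There is a universal $c_1>0$ with the following property. Suppose $m\ge1/c_1$, $0<1-q\le c_1$, $T\le c_1m$ and $\sum_{t\le T}m_t\le c_1m$. Put
$y=(I-qU)^{-1}e+(I-qU^*)^{-1}e$.
Then every estimate $\hat y$ formed after $T$ stages satisfies
\[
\E\|\hat y-y\|^2\ge\frac{c}{1-q}\exp\big(-C(1-q)T\big).
\]
\end{lemma}
\begin{proof}See Appendix \ref{pdepth}.\end{proof}

So $c_1m$ products are worth no more, up to constants, than one product per stage. Giving $U$ to a few of the heaviest clients yields the next bound.

\begin{lemma}\label{lower}
Suppose Assumptions \ref{A1} and \ref{A2} hold. For every $k\in[N]$,
\[
K_S^*+\frac{\ell N}{S}\ge c\min\Big\{\ell\sqrt{\frac{\Lambda_k}{\mu}}\max\Big\{1,\frac N{kS}\Big\},\ \frac{nN}{bkS}\Big\}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{plower}.\end{proof}

Together with Theorem \ref{sketch}, this gives the main result.

\begin{theorem}\label{main}
Suppose Assumptions \ref{A1} and \ref{A2} hold and all clients participate. Then
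\[
K_N^*+\ell\ \asymp\ \ell+\max_{k\in[N]}\min\Big\{\ell\sqrt{\frac{\Lambda_k}\mu},\ \frac n{bk}\Big\},
\]
and \SI\ attains the upper bound. In particular, for uniform clients,
\[
K_N^*+\ell\ \asymp\ \ell+\min\Big\{\ell\sqrt\kappa,\ \Big(\frac{n\kappa\ell^2}{Nb}\Big)^{1/3},\ \frac nb\Big\}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{pmain}.\end{proof}

\begin{remark}
The cube root is the smallest entry when $n/(b\ell\sqrt\kappa)\le N$ and $\kappa\ell^2b^2\le Nn^2$. For $N\ge n$, $b=1$ and fixed accuracy, $\mathcal O(\kappa^{1/3})$ CRs always suffice.
\end{remark}

Server-side extrapolation alone cannot produce this gain. The following by-product is close in spirit to \cite{as,braverman}.

\begin{corollary}\label{broad}
In the setting of Theorem \ref{main}, suppose all clients receive the same vectors and reply by deterministic coordinate-free rules. Then \eqref{goal} requires $K$ CRs with $K+\ell\ge c\min\{\ell\sqrt{\Lambda_N/\mu},\,n/b\}$. This covers \MA\ with any number of inertial steps and any coefficients.
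\end{corollary}
\begin{proof}See Appendix \ref{plower}.\end{proof}

\subsection{Partial participation}
\begin{theorem}\label{partial}
Suppose Assumption \ref{A1} holds and the clients are uniform. Put
\[
\Psi:=\frac{\ell N}S+\min\Big\{\frac{nN}{Sb},\ \frac{\ell\sqrt{N\kappa}}S+\min\Big\{\ell\sqrt\kappa,\Big(\frac{n\kappa\ell^2}{Sb}\Big)^{1/3}\Big\}\Big\}.
\]
Then $c\,\Psi\le K_S^*+\ell N/S\le C\,\Psi\log(2N)$.
\end{theorem}
\begin{proof}See Appendix \ref{ppartial}.\end{proof}

The terms $N/S$, $\sqrt{N\kappa}/S$ and $\sqrt\kappa$ are those of mini-batch variance reduction \cite{katyusha}. Sketching improves the last of them.

\subsection{Nonquadratic losses}
Here all clients participate, each $f_i$ is twice continuously differentiable, and Hessians are sketched at the current iterate.

\begin{theorem}\label{convex}
Suppose $0\preceq\nabla^2f_i\preceq L_iI$, $\nabla^2f\succeq\mu I$, and $\nabla^2f(x)\preceq\exp(M\|x-z\|)\nabla^2f(z)$ for all $x,z$. Let $D$ be the largest distance from the minimizer to a point of $\{f\le f(0)\}$. Then \eqref{goal} can be achieved in
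\[
\mathcal O\big((1+MD)\,(1+\Phi(1,n/b))\,\ell\big)
\]
CRs. For uniform clients, $\Phi(1,n/b)\le(n\kappa/(Nb))^{1/3}$.
\end{theorem}
\begin{proof}See Appendix \ref{pconvex}.\end{proof}
Regularized logistic regression satisfies the hypothesis with $M$ equal to the largest feature norm.

\begin{theorem}\label{nonconvex}
Suppose $p_i=1/N$, $\|\nabla^2f_i\|\le L$, $\nabla^2f$ is $M$-Lipschitz with $M>0$, and $f(0)-f^*\le\Delta$. For $\epsilon>0$ put $\Gamma=nL^2/(NM\epsilon)$. With $b=1$, a point satisfying $\|\nabla f(x)\|\le\epsilon$ can be found with probability at least $1-\pi$ in
\[
\widetilde{\mathcal O}\Big(\big(1+\sqrt M\Delta\epsilon^{-3/2}\big)\big(1+\Gamma^{1/7}\big)+\Gamma^{3/7}\Big)
\]
CRs. Here $\widetilde{\mathcal O}$ hides logarithms of the parameters and of $1/\pi$.
\end{theorem}
\begin{proof}See Appendix \ref{pnonconvex}.\end{proof}
\begin{remark}
For $N\ge n$ this is $\widetilde{\mathcal O}(\epsilon^{-23/14})$, that is, $\|\nabla f\|^2=\widetilde{\mathcal O}(K^{-28/23})$ after $K$ CRs. Dimension-free accelerated methods give $\widetilde{\mathcal O}(\epsilon^{-7/4})$ under the same smoothness \cite{carmon}. The $\mathcal O(1/K)$ rate of \cite{source} is slower but does not need a Lipschitz Hessian.
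\end{remark}

\section{Conclusion}\label{sec5}
A large population of clients lowers the number of CRs even when their data are unrelated. For least squares the exponent of $\kappa$ drops from $1/2$ to $1/3$, and no protocol with coordinate-free clients does better.

Two questions remain open. The first is whether the lower bound holds for clients that send arbitrary bit strings of comparable length; our proof needs the exact conditional law of $U$. The second is whether the exponent $23/14$ is optimal. Our bounds count CRs in exact arithmetic. The server's linear algebra is not charged, and no experiments are reported.

\appendix
\section{Some basics}
If $P^{-1}H$ has condition number at most $\chi$, the standard estimate for PCG is
\begin{equation}\label{cg}
f(x^J)-f^*\le4\exp(-4J/\sqrt\chi)\,(f(0)-f^*).
\end{equation}
For every $P\succ0$, PCG also satisfies $f(x^J)\le f(0)$ and $\langle x^J,\nabla f(x^J)\rangle=0$.

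\begin{lemma}\label{conc}
Let $0\preceq p_iG_i\preceq aI$ for $i$ in some index set, and let $G=\sum_ip_iG_i$. Put $\hat G=\frac1s\sum_ip_i\sum_{j\le s}u_{ij}u_{ij}^\top$ with independent $u_{ij}\sim\mathcal N(0,G_i)$. Let $\lambda>0$, $\theta\in(0,1]$ and $t=3n+\log(2/\pi)$. If $s\ge3ta/(\theta^2\lambda)$, then with probability at least $1-\pi$,
\[
-2\theta(G+\lambda I)\preceq\hat G-G\preceq2\theta(G+\lambda I).
\]
\end{lemma}
\begin{proof}
Fix $x$. Then $\langle x,\hat Gx\rangle$ is a combination of independent $\chi_1^2$ variables. Its coefficients lie in $[0,w]$, where $w=a\|x\|^2/s$, and they sum to $g=\langle x,Gx\rangle$. By the Laurent--Massart inequality \cite[Lemma 1]{lm}, except with probability $2\exp(-t)$,
\[
|\langle x,(\hat G-G)x\rangle|\le2\sqrt{twg}+2tw\le\theta g+3tw/\theta\le\theta\|x\|^2_{G+\lambda I}.
\]
Take a union bound over a $1/4$-net, of size at most $9^n$, of the unit sphere of $\|\cdot\|_{G+\lambda I}$. Passing from the net to the sphere loses a factor $2$.
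\end{proof}

\begin{lemma}\label{haar}
Let $V$ be a Haar-distributed isometry between complex spaces of equal dimension $m'\ge m/2$. Let $\|X\|\le1$ and $\dim E\le r$. For $u\ge0$,
\[
\Pr\big(\|XV\Pi_E\|>C(\|X\|_F+\sqrt r+u)/\sqrt m\big)\le\exp(-u^2).
\]
In particular, $\E\|XV\Pi_E\|^2\le C(\|X\|_F^2+r+1)/m$.
\end{lemma}
\begin{proof}
For a unit $z\in E$, the vector $Vz$ is uniform on the sphere. The map $g\mapsto\|Xg\|$ is $1$-Lipschitz and has mean at most $\|X\|_F/\sqrt{m'}$. Combine concentration on the sphere with a union bound over a $1/2$-net of size at most $5^{2r}$.
\end{proof}

\begin{lemma}\label{choice}
Write $\Phi=\Phi(\ell,h)$. Some $k\in\{0,\dots,N\}$ satisfies $\ell\sqrt{\Lambda_k/\mu}\le\sqrt2\,\Phi$ and, in addition, either $k=N$ or $h/\max\{k,1\}\le\Phi$.
\end{lemma}
\begin{proof}
If $h\le\Phi$, take $k=0$. If $h/N>\Phi$, take $k=N$ and use \eqref{Phi}. Otherwise take the least $k\ge2$ with $h/k\le\Phi$. Then \eqref{Phi} gives $\ell\sqrt{\Lambda_{k-1}/\mu}\le\Phi$, and $\Lambda_k\le2\Lambda_{k-1}$.
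\end{proof}

\section{Proofs of the results in Section \ref{sec4}}
\subsection{Proof of Lemma \ref{depth}}\label{pdepth}
As in \cite{braverman}, we use the fact that the unqueried part of an invariant random matrix is fresh. The phase average below is familiar from scattering theory \cite{mello}.

Let $\F_t$ be generated by the algorithm's randomness and the first $t$ answers. After $t$ stages, $U$ is known on a subspace $\mathcal D_t$ of dimension at most $c_1m$. Define
\[
U_t=U\Pi_{\mathcal D_t},\quad G_t=(I-qU_t)^{-1},\quad Q_t=I-\Pi_{\mathcal D_t},\quad Q_t'=I-\Pi_{U\mathcal D_t},\quad w_t=Q_tG_te.
\]
By induction and invariance of Haar measure, $U=U_t+VQ_t$, where, given $\F_t$, $V$ is a Haar isometry from $\mathcal D_t^\perp$ onto $(U\mathcal D_t)^\perp$.

\underline{The conditional variance.} For any vector $a$, expand $\|G_ta-a\|^2=q^2\|U_tG_ta\|^2$ to get
\begin{equation}\label{energy}
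2\re\langle a,G_ta\rangle-\|a\|^2=(1-q^2)\|G_ta\|^2+q^2\|Q_tG_ta\|^2.
\end{equation}
The same identity holds for $G:=(I-qU)^{-1}$ without the last term.

The law of $V$ is invariant under $V\mapsto zV$ for $|z|=1$. The matrix $(I-qU_t-qzVQ_t)^{-1}$ is analytic in $z$ on the closed unit disc. The mean value property therefore gives $\E[G\mid\F_t]=G_t$. Comparing \eqref{energy} for $G$ and for $G_t$ at $a=e$ yields
\[
\E\big[\|(G-G_t)e\|^2\mid\F_t\big]=\frac{q^2}{1-q^2}\|w_t\|^2.
\]
As functions on $|z|=1$, $(G-G_t)e$ has only positive Fourier modes and $(G-G_t)^*e$ has only negative ones. The two vectors are thus conditionally uncorrelated, and
\begin{equation}\label{var}
\E\|\hat y-y\|^2\ge\frac{q^2}{1-q^2}\,\E\|w_T\|^2.
\end{equation}
It remains to show that $\|w_t\|$, which starts at $1$, decays slowly.

\underline{A trace bound.} The process $Z_t=2\re\operatorname{tr}G_t-m$ is a martingale with $Z_0=m$. Apply \eqref{energy} to the partial isometry $U_t^*$ and sum over an orthonormal basis. This gives $Z_t\ge q^2\|G_tQ_t'\|_F^2\ge0$. By Doob's inequality,
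\begin{equation}\label{doob}
\Pr\big(\max_{t\le T}Z_t>4m\big)\le1/4.
\end{equation}

\underline{One stage.} Condition on $\F_{t-1}$, suppose $w=w_{t-1}\ne0$, and let $V$ be the Haar isometry at time $t-1$. The stage reveals an operator $\bar V$, and $U_t=U_{t-1}+\bar VQ_{t-1}$. In a forward stage, $\bar V=V\Pi_E$ with $E\subset\mathcal D_{t-1}^\perp$. In a backward stage, $\bar V=\Pi_FV$ with $F\subset(U\mathcal D_{t-1})^\perp$. The subspace $E$ or $F$ is $\F_{t-1}$-measurable and has dimension at most $m_t$.

On $(U\mathcal D_{t-1})^\perp$ define
\[
A=qQ_{t-1}G_{t-1},\qquad B=\sqrt{1-q^2}\,G_{t-1}.
\]
For $h$ in this space, $\langle h,G_{t-1}h\rangle=\|h\|^2$. So \eqref{energy} reads $\|h\|^2=\|Ah\|^2+\|Bh\|^2$, and $A,B$ are contractions.

Put $p=Q_{t-1}G_te$ and $h=\bar Vp$. The resolvent identity gives $G_te=G_{t-1}e+qG_{t-1}h$, hence $p=w+Ah$. Moreover $\|w_t\|^2=\|p\|^2-\|h\|^2$. Therefore
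\begin{equation}\label{step}
\|w_t\|^2=\|w\|^2+2\re\langle w,Ah\rangle-\|Bh\|^2.
\end{equation}
We bound the last two terms through random numbers $\alpha_t,\beta_t$, in the case $\alpha_t\le1/2$.

In a forward stage, let $E'=E+\C w$, $\alpha_t=\|\Pi_{E'}AV\Pi_E\|$ and $\beta_t=\|BV\Pi_E\|$. From $\Pi_Ep=\Pi_Ew+\Pi_EAV\Pi_Ep$ we get $\|\Pi_Ep\|\le2\|w\|$.

In a backward stage, let $E'=AF+\C w$ and $\alpha_t=\beta_t=\|\Pi_FV\Pi_{E'}\|$. Here $h\in F$ and $p\in E'$. Hence $\|h\|\le\alpha_t(\|w\|+\|h\|)$, so $\|h\|\le2\alpha_t\|w\|$.

In both cases,
\begin{equation}\label{two}
|\langle w,Ah\rangle|\le2\alpha_t\|w\|^2,\qquad\|Bh\|\le2\beta_t\|w\|.
\end{equation}
If $Z_{t-1}\le4m$, then $\|B\|_F^2\le32(1-q)m$, because $q\ge1/2$. For small $c_1$, Lemma \ref{haar} then gives, conditionally on $\F_{t-1}$,
\begin{equation}\label{mom}
\E\alpha_t^2\le C\frac{m_t+1}m,\quad
\E\beta_t^2\le C\Big(1-q+\frac{m_t+1}m\Big),\quad
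\Pr\Big(\max\{\alpha_t,\beta_t\}>\frac1{16}\Big)\le2\exp(-cm).
\end{equation}

\underline{Summing over the stages.} Let $\mathcal E_t$ be the event that $w_{t-1}\neq0$, $Z_{t-1}\le4m$ and $\alpha_t,\beta_t\le1/16$. Put $X_t=2\re\langle w,Ah\rangle/\|w\|^2$ on $\mathcal E_t$, and $X_t=0$ elsewhere. The event $\mathcal E_t$ is invariant under $V\mapsto zV$ for $|z|=1$. The vector $h$ is analytic in $z$ and vanishes at $z=0$. Hence $\E[X_t\mid\F_{t-1}]=0$.

On $\mathcal E_t$, \eqref{step} and \eqref{two} show that $\xi=\|w_t\|^2/\|w_{t-1}\|^2-1$ satisfies $|\xi|\le4\alpha_t+4\beta_t^2<1/2$. In particular $w_t\ne0$. Since $\log(1+\xi)\ge\xi-\xi^2$,
\[
\log\frac{\|w_t\|^2}{\|w_{t-1}\|^2}\ge X_t-40(\alpha_t^2+\beta_t^2)\qquad\text{on }\mathcal E_t.
\]
By \eqref{doob} and \eqref{mom}, all the $\mathcal E_t$ hold with probability at least $3/4-2T\exp(-cm)\ge1/2$. Since $\sum_t(m_t+1)\le m$, the bounds \eqref{two} and \eqref{mom} also give
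\[
\E\Big(\sum_tX_t\Big)^2\le C,\qquad\E\sum_t(\alpha_t^2+\beta_t^2)1_{\mathcal E_t}\le C\big(1+(1-q)T\big).
\]
By Markov's inequality, $\log\|w_T\|^2\ge-C(1+(1-q)T)$ with probability at least $1/4$. Insert this in \eqref{var}.\qed

\subsection{Proofs of Lemma \ref{lower} and Corollary \ref{broad}}\label{plower}
If $n$ or $\Lambda_k/\mu$ is below a universal constant, the minimum in Lemma \ref{lower} is $\mathcal O(\ell N/S)$ and there is nothing to prove. So assume both are large.

\underline{The instance.} Let $j\le k$ be the largest index with $\Lambda_j\le\Lambda_N/2$. Assumption \ref{A2} gives $j\ge1$. If $j<k$, then $\Lambda_j\ge\Lambda_{j+1}/2>\Lambda_N/4$. Thus $\Lambda_j\ge\Lambda_k/4$ in all cases.

Put $\omega=\Lambda_j/3$, $\eta=\mu/\omega\le12\mu/\Lambda_k\le1$ and $m=\lfloor n/4\rfloor$. Identify the first $4m$ coordinates of $x$ with $(u,v)\in\C^m\times\C^m$, and define
\[
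g_U(x)=\tfrac12\|u-Uv\|^2,\qquad g_0(x)=\tfrac12\|u-v\|^2+\tfrac\eta2\|x\|^2-\re\langle e,v\rangle.
\]
A client $i\le j$ holds $f_i=L_ig_U/3$. A client $i>j$ holds $f_i=L_i\omega g_0/(\Lambda_N-\Lambda_j)$. The Hessian of $g_U$ has only the eigenvalues $0$ and $2$, and that of $g_0$ lies between $\eta I$ and $3I$. So $f=\omega(g_U+g_0)$ and Assumption \ref{A1} holds.

Define $q\in(0,1)$ by $2+\eta=(1+q)/\sqrt q$. Then $\eta=(1-\sqrt q)^2/\sqrt q\ge(1-q)^2/4$. The optimality conditions are
\[
(2+\eta)u=(I+U)v,\qquad(2+\eta)v=(I+U^*)u+e.
\]
They give $(I-qU)^*(I-qU)v=q(2+\eta)e$. With $y$ as in Lemma \ref{depth}, the minimizer therefore has
\[
v^*=\frac{\sqrt q}{1-q}\,(y-e).
\]
Since $\E y=2e$, we obtain, for any output $\hat x$ with second block $\hat v$,
\begin{equation}\label{gaps}
\E[f(0)-f^*]=\frac\omega2\,\E\re\langle e,v^*\rangle=\frac{\omega\sqrt q}{2(1-q)},\qquad
f(\hat x)-f^*\ge\frac{\omega(1-q)^2}8\|\hat v-v^*\|^2.
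\end{equation}

\underline{Simulating a client.} Clients $i>j$ do not depend on $U$. Fix $i\le j$. We show that each of its replies can be simulated from at most $2b$ products with $H_i$, all chosen at the start of the CR. These are the products with the vectors it receives and with $b$ fresh standard Gaussian vectors.

Let $\mathcal K$ be the span of all $z$ and $H_iz$, where $z$ ranges over the vectors the client has sent or received, including those just received. Because $H_i$ has two eigenvalues, $\mathcal K$ is invariant under $H_i$. By induction, the simulator knows $\mathcal K$ and the action of $H_i$ on it. Hence it also knows the dimensions of the two eigenspaces $E_0,E_1$ of $H_i$ in $\mathcal K^\perp$.

The simulator chooses any orthogonal splitting $\mathcal K^\perp=\tilde E_0\oplus\tilde E_1$ with these dimensions. This defines a matrix $\tilde H_i$ that agrees with $H_i$ on $\mathcal K$. It then draws the reply that the client would give with Hessian $\tilde H_i$. Let $O$ be uniform among the orthogonal maps that fix $\mathcal K$ pointwise and send $\tilde E_a$ onto $E_a$ for $a=0,1$. Then $O\tilde H_iO^\top=H_i$, and $r_i=0$. By Definition \ref{cf}, applying $O$ to the drawn reply gives a reply with the correct law.

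The map $O$ is needed only on at most $b$ dimensions of each $\tilde E_a$. It therefore suffices to have independent uniform orthonormal frames, of at most $b$ vectors, in $E_0$ and $E_1$. These come from Gram--Schmidt applied to the $E_a$-components of the Gaussian vectors, which the queried products determine. The simulator also knows the products of $H_i$ with the reply, so the induction continues.

\underline{Counting.} A product of $H_i$ with $(u,v)$ is determined by $Uv$ and $U^*u$. Consider a protocol that achieves \eqref{goal} in $K$ CRs. Let $Y$ be the total number of participations of clients $i\le j$. With probability at least $1/2$, $Y\le2KkS/N$. Condition on a participation sequence with this property; it is independent of $U$. The protocol is then simulated by $T\le2\min\{K,Y\}$ stages of total dimension at most $4bY$.

Suppose $K\le c\,nN/(bkS)$ with $c$ small. Then Lemma \ref{depth} applies. Together with \eqref{gaps} and $1-q\le2\sqrt\eta$, it gives
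\[
\epsilon\ge c\exp\big(-C\sqrt\eta\,K\min\{1,kS/N\}\big).
\]
For $\epsilon\le\epsilon_0$ this forces $K\ge c\,\ell\sqrt{\Lambda_k/\mu}\max\{1,N/(kS)\}$, which proves Lemma \ref{lower}.

For Corollary \ref{broad}, take $k=S=N$. A deterministic reply is unchanged by the map that equals $I$ on $\mathcal K$ and $-I$ on $\mathcal K^\perp$. So it lies in $\mathcal K$, and no Gaussian vectors are needed. All clients receive the same vectors, so the simulation has $2K$ stages of total dimension at most $2bK$. The same count finishes the proof.\qed

\subsection{Proof of Theorem \ref{main}}\label{pmain}
The lower bound is Lemma \ref{lower} with $S=N$. For the upper bound, choose $k$ by Lemma \ref{choice} with $h=n/b$, and take $\pi=\epsilon/2$. By Theorem \ref{sketch}, sketching takes $\mathcal O(\ell+\Phi)$ CRs. When \eqref{sand} holds, $P^{-1}H$ has condition number at most $\chi=3(1+\Lambda_k/\mu)$. By \eqref{cg},
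\[
J=\lceil\sqrt\chi\log(8/\epsilon)/4\rceil=\mathcal O(\ell+\Phi)
\]
iterations reduce the gap by the factor $\epsilon/2$. When \eqref{sand} fails, the gap does not increase. Thus \eqref{goal} holds. The formula for uniform clients follows from \eqref{unif}.\qed

\subsection{Proof of Theorem \ref{partial}}\label{ppartial}
\underline{Lower bound.} Put $h=nN/(Sb)$ and $\Phi=\Phi(\ell,h)$. Lemma \ref{lower} with $k=1$ gives the bound $c\min\{\ell\sqrt{N\kappa}/S,h\}$. Replacing its inner maximum by $1$ and optimizing over $k$ gives the bound $c\,\Phi$. Add the two bounds and use \eqref{unif}.

\underline{Passes.} A \emph{pass} is a run of CRs that ends once every client has taken part. It simulates one CR with full participation. A block of $\tau=\lceil(N/S)\log(2N)\rceil$ CRs contains every client with probability at least $1/2$. By a Chernoff bound, $R$ passes finish within $C\tau(R+\ell)$ CRs except with probability $\epsilon/4$. If they do not, we stop and output $0$.

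Reading all the quadratics takes $\lceil n/b\rceil+1$ passes. This gives the upper bound $\mathcal O(\tau\ell+h\log(2N))$. Now choose $k$ by Lemma \ref{choice}. If $k=0$, then $h\le\Phi$ and we are done. Otherwise run the sketching phase with $\pi=\epsilon/4$, which takes $\mathcal O(\ell+\Phi S/N)$ passes.

\underline{Variance reduction.} Assume \eqref{sand}, and note that $P\succeq\Lambda_kI$. Change variables so that $2P$ becomes the identity. Then $\sigma I\preceq H\preceq I$ and $H_i\preceq\nu SI$, where
\[
\sigma=\frac1{3(1+\kappa k/N)},\qquad\nu=\frac N{2kS},\qquad\frac\nu\sigma\le\frac{3(N+\kappa)}{2S}.
\]
We use a constant-parameter form of the Katyusha method \cite{katyusha}. Set
\[
\gamma=\min\{1,1/(4\nu\tau)\},\qquad\rho=2\nu\gamma\le1/(2\tau),\qquad\theta=\sqrt{\gamma\sigma}/2.
\]
Start from $y=z=w=y^0$. An epoch begins with a pass that computes $\nabla f(w)$. It then makes $\tau$ steps, each in one CR with participant set $\mathcal S$:
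\begin{gather*}
x=\theta z+\rho w+(1-\theta-\rho)y,\qquad g=\nabla f(w)+\frac1S\sum_{i\in\mathcal S}H_i(x-w),\\
y^+=x-\gamma g,\qquad z^+=z-\gamma g/\theta.
\end{gather*}
The next $w$ is the mean of the $\tau$ new points $y^+$.

The estimate $g$ is unbiased for $\nabla f(x)$, and its variance is at most $\nu\|x-w\|_H^2$. Write $\delta(\cdot)=f(\cdot)-f^*$, and let $x^*$ be the minimizer. Smoothness and $\gamma\le1$ give
\begin{align*}
\E\delta(y^+)+\frac{\theta^2}{2\gamma}\big(\E\|z^+-x^*\|^2-\|z-x^*\|^2\big)
&\le\delta(x)+\theta\langle\nabla f(x),x^*-z\rangle+\frac\rho2\|x-w\|_H^2\\
&\le\rho\,\delta(w)+(1-\theta-\rho)\delta(y).
\end{align*}
For the last line, write $\theta(x^*-z)=\theta(x^*-x)+\rho(w-x)+(1-\theta-\rho)(y-x)$. Then use convexity at $x^*$ and $y$, and the exact quadratic expansion at $w$.

Run $J$ steps, where $J$ is a multiple of $\tau$, and put $\Sigma=\sum_{j=1}^J\E\delta(y^j)$. Sum the inequality and apply Jensen's inequality to each new $w$. This yields
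\[
\theta\Sigma\le\Big(1+\rho\tau+\frac{\theta^2}{\gamma\sigma}\Big)\delta(y^0)\le2\delta(y^0).
\]
So the mean of the $y^j$ halves the expected gap once $J\ge4/\theta$. This takes
\[
J=\mathcal O\big(\tau+\sqrt{\kappa k/N}+\sqrt{\tau\kappa/S}\big)
\]
steps and $J/\tau$ passes. Repeat the procedure $\lceil\log_2(2/\epsilon)\rceil$ times. In a final pass, replace the output by $0$ if its value exceeds $f(0)$. Each of the two failure events then adds at most $\epsilon/4$ to the relative error, so \eqref{goal} holds. The total number of CRs is
\[
\mathcal O\big(\tau\ell+\Phi\log(2N)+\ell\sqrt{\tau\kappa/S}\big).
\]
By \eqref{unif}, the smaller of our two upper bounds is $\mathcal O(\Psi\log(2N))$.\qed

\subsection{Proof of Theorem \ref{convex}}\label{pconvex}
We use the trust-region scheme of \cite{ksj}. Choose $k$ by Lemma \ref{choice} for $\Phi=\Phi(1,n/b)$. At the current point $x$, sketch the matrices $\nabla^2f_i(x)$ with $\pi=1/2$. This takes $\mathcal O(1+\Phi)$ CRs.

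Let $\mathcal B$ be the Euclidean ball of radius $1/M$ around $x$. If \eqref{sand} holds, then on $\mathcal B$, in the norm $\|\cdot\|_P$, the function $f$ is $C$-smooth and $c/(1+\Lambda_k/\mu)$-strongly convex. Let $x^\circ$ minimize $f$ on $\mathcal B$. The accelerated gradient method with feasible query points \cite{at} reaches value at most $f(x^\circ)+C\|x-x^\circ\|_P^2/J^2$ with $J$ gradients. Hence $J=\mathcal O(1+\Phi)$ CRs halve $f(x)-f(x^\circ)$. We accept the new point only if it lowers $f$.

Let $x^*$ minimize $f$ and put $t=1/(1+MD)$. The point $x+t(x^*-x)$ lies in $\mathcal B$, so $f(x)-f(x^\circ)\ge t(f(x)-f^*)$. Each repetition therefore multiplies the expected gap by at most $1-t/4$, and $\lceil4\ell/t\rceil$ repetitions suffice.\qed

\subsection{Proof of Theorem \ref{nonconvex}}\label{pnonconvex}
We combine Newton-CG steps in the manner of \cite{royer} with the reuse of an approximate Hessian, as in \cite{adil}. Put
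\[
\gamma=\sqrt{M\epsilon/5},\qquad r=\gamma/M,\qquad\tau=\lceil\Gamma^{2/7}\rceil,\qquad\delta=\tau\gamma.
\]
Every step below has length at most $r$.

\underline{The estimate of the Hessian.} Once every $\tau$ steps we compute $\hat H$ with $\|\hat H-\nabla^2f(x)\|\le\delta$. If $\delta\ge L$, take $\hat H=0$. Otherwise apply Lemma \ref{conc} to $G_i=\nabla^2f_i(x)+LI$ with $a=2L/N$, $\lambda=L$ and $\theta=\delta/(6L)$, and set $\hat H=\hat G-LI$. This takes $\widetilde{\mathcal O}(1+\Gamma/\tau^2)$ CRs. Since $M\tau r=\delta$, the current Hessian $H=\nabla^2f(x)$ always satisfies $\|\hat H-H\|\le2\delta$.

\underline{Negative curvature.} We look for a unit vector $v$ with $\langle v,Hv\rangle\le-\gamma$. If $\lambda_{\min}(\hat H)\le-3\delta$, the corresponding eigenvector is one. Otherwise $P=\hat H+8\delta I$ satisfies
\[
P\succeq5\delta I,\qquad H\succeq-5\delta I,\qquad H+6\delta I\preceq P\preceq H+10\delta I.
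\]
So $W=P^{-1/2}(H+\gamma I)P^{-1/2}$ has norm at most $1$. If $\lambda_{\min}(H)\le-2\gamma$, then $\lambda_{\min}(W)\le-\gamma/(10\delta)$.

For a positive semidefinite matrix, $j$ Lanczos steps from a random start give a Rayleigh quotient of at least $(1-\alpha)\lambda_{\max}$, except with probability $2\sqrt n\exp(-\sqrt\alpha(2j-1))$ \cite{kw}. Apply this to $I-W$ with $\alpha=\gamma/(30\delta)$. After $\widetilde{\mathcal O}(\sqrt\tau)$ CRs, outside the failure event, either we have found $v$ or $H\succeq-2\gamma I$. If we have $v$, we move by $\pm rv$, with the sign that makes the linear term nonpositive. This lowers $f$ by at least $\gamma r^2/2-Mr^3/6=\gamma r^2/3$.

\underline{Newton step.} Otherwise let $B=H+3\gamma I\succeq\gamma I$ and $g=\nabla f(x)$. Then $B\preceq P\preceq11\tau B$. Also $\|g\|^2\le2L\Delta$, because $f(x)\le f(0)$. By \eqref{cg}, in $\widetilde{\mathcal O}(\sqrt\tau)$ CRs PCG finds $d$ with
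\[
\|Bd+g\|\le\gamma r,\qquad\langle g,d\rangle=-\langle d,Bd\rangle.
\]
If $\|d\|\le r$, then $\|\nabla f(x+d)\|\le\gamma r+3\gamma r+Mr^2/2\le\epsilon$, and we stop. Otherwise we move by $td$ with $t=r/\|d\|<1$. The change in $f$ is at most
\[
-(t-t^2/2)\langle d,Bd\rangle-\tfrac32\gamma r^2+\tfrac16Mr^3\le-\gamma r^2.
\]

\underline{Total cost.} There are at most $J=1+3\Delta/(\gamma r^2)=\mathcal O(1+\sqrt M\Delta\epsilon^{-3/2})$ steps. Give each sketch and each Lanczos run failure probability $\pi/(2J)$. The number of CRs is
\[
\widetilde{\mathcal O}\big(J\sqrt\tau+(1+J/\tau)(1+\Gamma/\tau^2)\big)=\widetilde{\mathcal O}\big(J(1+\Gamma^{1/7})+\Gamma^{3/7}\big),
\]
as claimed.\qed

\end{document}
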